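# How Tight Is the Halving Bound for Total Orders and Binary Relations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the halving bound can be improved for the two concept classes of Goldman, Rivest and Schapire, when an adversary selects the query sequence and the learner is deterministic but has unlimited time. For total orders on $n$ elements there is almost no room: every such learner can be forced to make $\lg n!-O(n^{1-\alpha})$ mistakes, where $\alpha>0$ is a very small absolute constant. The usual lower bound falls short of $\lg n!$ by a linear amount. For $n\times m$ binary matrices with $k$ row types the halving bound can be beaten. For fixed $k\ge2$ and $\lg k<m\le n$, the optimal mistake bound is $n\,h(k)+O(\sqrt{nm})$, where $h$ interpolates $\lg$ linearly between powers of two.

## 1 Introduction

Goldman, Rivest and Schapire [9] introduced two on-line prediction problems. In the first, the learner predicts the entries of an $n\times m$ binary matrix that has at most $k$ distinct rows. In the second, it predicts comparisons in an unknown total order on $n$ elements. Against an adversary, the halving algorithm [3, 12] makes at most $km+n\lg k$ mistakes on the first problem and at most $\lg n!$ on the second. These counting bounds are the benchmarks for the efficient algorithms of [9]. We ask whether any learner can do better.

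For matrices, the bounds of [9] put the cost of a row between $\lfloor\lg k\rfloor$ and $\lg k$ mistakes. Later work such as [10, 14] concentrates on efficient algorithms. We show that, unless $k$ is a power of two, neither value is correct. For fixed $k$ and $\lg k<m=o(n)$, the cost of a row to the best deterministic learner tends to
$$h(k)=\lfloor\lg k\rfloor+k/2^{\lfloor\lg k\rfloor}-1 .$$
For three row types, for instance, it is $3/2$.

Our main result concerns total orders, for which [9] lists a lower bound of $\Omega(n\lg n)$. An adversary who imitates binary insertion forces $\sum_{i\le n}\lfloor\lg i\rfloor$ mistakes; see Feng, Geneson, Lee and Slettnes [6]. This is below $\lg n!$ by between $0.47n$ and $0.56n$ for large $n$, and we know of no earlier bound with a sublinear gap. We prove that every deterministic learner can be forced to make $\lg n!-O(n^{1-\alpha})$ mistakes. It follows that the optimal expected mistake bound for randomized learners is $\frac12\lg n!-O(n^{1-\alpha})$. (Alon, Moran and Moran [1] study a related problem in which the hypotheses must themselves be total orders.)

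The question resembles that of sorting with few comparisons, where Sergeev [15] proved an upper bound of $\lg n!+o(n)$. A sorting algorithm, however, is a comparison tree with no deep leaf, and it may have very shallow ones. We need a tree without redundant comparisons that has no shallow leaf.

Our construction borrows two ideas. From Ford and Johnson [8] we take the idea of comparing elements in pairs and then inserting each one when it has about a power of two possible positions. We measure progress by the entropy of a partial order, which Kahn and Kim [11] brought to sorting, in the interval form used by Cardinal et al. [4]. What we add is a way of postponing the adversary's commitments. A learner who steers the answers away from a typical pattern gives away extra mistakes, while a typical pattern lets the adversary insert nearly all the elements with almost no loss.

## 2 The Learning Model and the Adversary's Game

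In each trial the learner receives an instance, predicts its label, and is told the correct label. For matrices an instance is an entry, and for total orders it is a pair of elements. We write $\mathrm{opt}(n,m,k)$ and $\mathrm{opt}(n)$ for the smallest worst-case number of mistakes of a deterministic learner on the two problems. These are the Littlestone dimensions of the two classes [12]. Running time is unrestricted.

An adversary can simulate a deterministic learner. It may therefore choose the labels as it goes, provided that some target agrees with all of them. Instances that our adversaries do not use can be presented at the end.

For total orders we use a game played on a finite partial order. The adversary has three kinds of moves.

- **Ask.** It names two incomparable elements, the learner decides their order, and the adversary scores one point.
- **Commit.** It replaces the partial order by any extension of it.
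- **Delete.** It removes an element and keeps the induced order on the rest.

Let $D(P)$ be the largest score that the adversary can guarantee starting from $P$. Every linear extension of an induced suborder extends to a linear extension of the whole order. So both answers to an ask are consistent with all earlier answers, and the adversary may contradict the learner's prediction. Hence $\mathrm{opt}(n)\ge D(P)$ when $P$ is an antichain of $n$ elements.

## 3 Matrices with Few Row Types

For an integer $L\ge0$ and a real $x\in[2^L,2^{L+1}]$, let $h(x)=L+x/2^L-1$. This function is increasing and concave, and $h(2x)=h(x)+1$. The number $h(k)$ is the largest expected depth of a random branch in a full binary tree with $k$ leaves. Filmus et al. [7] showed that such expected depths govern randomized learning. Here they govern deterministic learning, because many rows share the same unknown types.

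### 3.1 An Upper Bound

The following algorithm uses exponential weights in the manner of [13]. Its running time is exponential in $km$.

**Theorem 1** *For $k\ge2$, $\ \mathrm{opt}(n,m,k)\le\big(\sqrt{n\,h(k)}+\sqrt{km}\big)^2$.*

**Proof:** If $km>n\,h(k)$, the halving bound suffices, since $\lg k\le 2h(k)$. Otherwise let $\lambda=\sqrt{km/(n\,h(k))}\le1$. Put $f(0)=0$ and $f(v)=e^{\lambda h(v)}$ for $v\ge1$.

For a list $X$ of $k$ vectors in $\{0,1\}^m$, let $v_i(X)$ count the members of the list that agree with the known entries of row $i$. Define
$$W=\sum_X\prod_{i=1}^n f(v_i(X)).$$
Initially $W=2^{km}e^{\lambda n h(k)}$. It never increases, and it is always at least 1. The learner predicts the label that would leave $W$ larger.

For $v,v'\ge1$, concavity gives $h(v+v')\ge1+(h(v)+h(v'))/2$. So $f(v)/f(v+v')$ and $f(v')/f(v+v')$ are at most 1 and have product at most $e^{-2\lambda}$. Therefore
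$$f(v)+f(v')\le(1+e^{-2\lambda})f(v+v'),$$
which also holds if $v$ or $v'$ is 0. Thus a mistake multiplies $W$ by at most $(1+e^{-2\lambda})/2\le e^{-\lambda+\lambda^2/2}$. The number of mistakes is at most
$$\frac{\lambda n\,h(k)+km}{\lambda-\lambda^2/2}\le(1+\lambda)\Big(n\,h(k)+\frac{km}{\lambda}\Big),$$
which is the stated bound. ∎

### 3.2 Lower Bounds

Write $k=2^L+t$ with $0\le t<2^L$. The adversary decides where to put the $t$ extra types only after seeing the learner's predictions.

**Theorem 2** *If $n\ge k$ and $m>L$, then $\mathrm{opt}(n,m,k)\ge(n-k)h(k)+k(m-L-1)$.*

**Proof:** Reserve $k$ rows. In the other rows, present the first $L$ columns and contradict every prediction. Each of these rows now has one of $2^L$ patterns. The $t$ most frequent patterns cover at least $(n-k)t/2^L$ rows. In those rows, present column $L+1$ and again contradict every prediction.

This forces at least $(n-k)h(k)$ mistakes and defines $k$ types. Give each type one reserved row, and force a mistake in each of its last $m-L-1$ entries. ∎

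The cross term in Theorem 1 cannot be removed.

**Theorem 3** *Let $k\ge5$ not be a power of two, and let $s=\lfloor(m-L+1)/2\rfloor$. If $1\le s\le n\le s^2$, then $\mathrm{opt}(n,m,k)\ge n\,h(k)+\sqrt{ns}/(3k)$.*

**Proof:** Use labels $\pm1$. Choose disjoint sets $A$ and $B$ of $s$ columns each, $L-2$ further *common* columns, and one *last* column. Identify the rows with distinct pairs $e=(a,b)\in A\times B$, so that each $b$ occurs at least $\lfloor n/s\rfloor\ge n/(2s)$ times. In row $e$, force mistakes in the common columns and in columns $a$ and $b$. Let $y_e$ and $z_e$ be the latter two labels.

As in the "unbalancing lights" argument [2], choose signs $x_a$ at random and then choose each $x_b$ to maximize $\Delta=\sum_e y_ez_ex_ax_b$. A sum of $d$ random signs has expected absolute value at least $\sqrt{d/3}$. So some choice gives $\Delta\ge\sqrt{ns}/3$.

The *pattern* of row $e$ consists of its common labels $p$ and the signs $\sigma=y_ex_a$ and $\tau=z_ex_b$. The $2^{L-1}$ patterns with $\sigma\tau=1$ cover $(n+\Delta)/2$ rows. Hence the $t$ most frequent patterns cover at least
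$$\frac{tn+\min(t,2^L-t)\Delta}{2^L}\ge\frac{tn}{2^L}+\frac{\Delta}{k}$$
rows.

Take the $2^L$ types that are arbitrary on the common columns, constant on $A$, constant on $B$, and $-1$ in the last column. For each of the $t$ frequent patterns, add the type that equals $p$ on the common columns, $\sigma x$ on $A$, $\tau x$ on $B$, and $+1$ in the last column. Any unused column is constant. Every row agrees with a type of the first kind. A row with a frequent pattern also agrees with one of the second kind, so its last entry yields another mistake. ∎

## 4 Total Orders

**Theorem 4** *There is an absolute constant $\alpha>0$ such that $\mathrm{opt}(n)\ge\lg n!-O(n^{1-\alpha})$.*

Suppose that an element is confined to a fraction $w$ of a chain of length $i$. Inserting it scores $\lfloor\lg(wi)\rfloor$, and the fractional part of $\lg(wi)$ is lost. The chain grows as elements are inserted. To avoid the loss, the adversary therefore needs a stock of elements whose values of $\lg w$ are suitably distributed modulo 1.

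Sections 4.1 and 4.2 set up the accounting and the adversary's moves. Section 4.3 shows how to produce the stock when the learner's answers are evenly spread, and Section 4.4 shows how to insert it. Section 4.5 handles an arbitrary learner by induction.

### 4.1 Layouts

A *layout* of a partial order $P$ assigns to each element $x$ a nonempty open interval $I_x\subseteq(0,1)$, so that $I_x$ lies entirely to the left of $I_y$ whenever $x<y$. If $P$ has $n$ elements and comes with a layout, we put
$$\Phi(P)=\sum_x\lg\frac{n|I_x|}{e},\qquad \mathrm{loss}(P)=\Phi(P)-D(P).$$

**Theorem 5** *There are absolute constants $C,\alpha,\beta>0$ such that every $n$-element partial order whose layout uses at most $n^\beta$ distinct intervals has loss at most $Cn^{1-\alpha}$.*

Theorem 4 follows by giving every element of an antichain the interval $(0,1)$, since then $\Phi=\lg n!-O(\lg n)$.

A *class* is a set of elements with the same interval. It need not contain all such elements. Let $G$ be a power of two. To *cut* a class into $G$ groups, the adversary commits $G-1$ of its elements, the pivots, to a chain. It locates every other element of the class among the pivots by binary search, scoring $\lg G$ for each, and then deletes the pivots. (A class with fewer than $G-1$ elements is simply deleted.)

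The $G$ groups may *afterwards* be given any $G$ disjoint subintervals of the old interval, in left-to-right order. Moves inside disjoint classes do not interfere, because a chain of relations that leaves a class moves strictly to the right and cannot return.

**Lemma 1** *Every layout of an $n$-element partial order has loss at most $3n$.*

**Proof:** Shrink each interval to a dyadic interval at least a quarter as long. Go through the dyadic intervals from the top down. Whenever one is occupied, cut its elements into two groups and give them its two halves.

Each element ends as the pivot of a different dyadic interval. So the final depths sum to at least $\sum_{i\le n}\lfloor\lg i\rfloor\ge n\lg(n/e)-n$. The initial depths sum to at most $2n-\sum_x\lg|I_x|$. The score is the difference of these sums. ∎

**Lemma 2** *Without lowering $\Phi$ or adding distinct intervals, a layout can be changed so that $\sum_{x:\,t\in I_x}1/|I_x|=n$ for all but finitely many $t\in(0,1)$.*

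**Proof:** The endpoints divide $(0,1)$ into pieces. Let the lengths of the pieces vary over nonnegative numbers with sum 1, and maximize $\prod_x|I_x|$. The result is again a layout. The partial derivative of $\sum_x\ln|I_x|$ with respect to the length of a piece is the sum in the statement. At the maximum it takes the same value on all pieces of positive length. Its integral over $(0,1)$ is $n$. ∎

### 4.2 Pairing, Reweighting and Localizing

From now on $K$ is a large power of two, and all constants in $O(\cdot)$ are absolute. During play from an $n$-element order $P$, define the *value*
$$V=\text{score so far}+\sum_{x\text{ not deleted}}\lg\frac{n|I_x|}{e}.$$
Initially $V=\Phi(P)$. A deletion lowers $V$ by at most $\lg n$, and we account for deletions separately.

By *weights* we mean numbers $q_1,\dots,q_G\in[\frac1{2G},\frac2G]$ with sum 1. After a cut, group $i$ may be given a fraction $q_i$ of the old interval. Each of its elements then changes $V$ by $\lg(Gq_i)$.

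**Pairing.** To *pair* a class with interval $(p,p+w)$, let $G=K^2$ and take $G-1$ pivots as in a cut. Match up the other elements, deleting one if necessary, and ask each matched pair. Locate each winner (the larger element) among the pivots, and delete the pivots. This divides the pairs into $G$ groups. Given weights, define $t_0<\dots<t_G=1$ by
$$t_i^2=\tfrac1K+\big(1-\tfrac1K\big)(q_1+\dots+q_i).$$
In group $i$, the winners receive the interval $(p+wt_{i-1},\,p+wt_i)$ and the losers receive $(p,\,p+wt_{i-1})$. This is a layout. Since $t_i^2/t_{i-1}^2\le1+2/K$,
$$t_{i-1}(t_i-t_{i-1})=\big(1-\tfrac1K\big)q_i\,\frac{t_{i-1}}{t_{i-1}+t_i}=\frac{q_i}2\big(1-O(1/K)\big).$$
Each pair has scored $1+\lg G$, so it changes $V$ by at least $\lg(Gq_i)-O(1/K)$. Every new interval has length at least $w/(8G)$.

**Reweighting.** Let $U_i$ be the size of group $i$, counted in elements for a cut and in pairs for a pairing, and let $U=\sum_iU_i$. Fix $0<\varepsilon\le1/2$. Call group $i$ *short* if $U_i<(1-\varepsilon)U/G$. If a fraction $\varphi$ of the groups are short, we say that the move has *imbalance* $\varphi U$.

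**Lemma 3** *There are weights with $\sum_iU_i\lg(Gq_i)\ge\varepsilon^2\varphi U/2$.*

**Proof:** Let $Z=1-\varphi(1-e^{-\varepsilon})$. Take $q_i=e^{-\varepsilon}/(GZ)$ for short groups and $q_i=1/(GZ)$ for the others. Then
$$\sum_iU_i\ln(Gq_i)\ge-\varepsilon(1-\varepsilon)\varphi U+\varphi(1-e^{-\varepsilon})U\ge\varepsilon^2\varphi U/2.\qquad∎$$

**Localizing.** A *block* is a partial order made of $H$ consecutive antichains, some of which may be empty. A *block order* is a union of mutually incomparable blocks. We always lay it out by giving the $i$th antichain of a block the interval $(\frac{i-1}H,\frac iH)$.

Let $a$ be a power of $1/2$, and divide $(0,1)$ into *atoms* of length $a$. To *localize* a class whose interval has length $w\ge Ka$, cut it into $G$ groups, where $K\le Ga/w<2K$. If its interval contains $z$ whole atoms, let $H=\lceil G/z\rceil$. Send the first $H$ groups to the first of these atoms, the next $H$ to the second, and so on. Each group receives a $1/H$ share of its atom. Since $w/a-2\le z\le w/a$,
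$$Ga/w\le H\le(1+4/K)\,Ga/w. \tag{1}$$
So $H\le3K$, and $V$ drops by at most $6/K$ per element.

Suppose that all remaining elements have been localized. The adversary now commits only to the order of the atoms and to the order of the groups of each class. This extends the current partial order, since each element's atom lies inside its old interval. The elements in each atom $A$ then form a block order, with one block for each class that reaches $A$.

Let $A$ have $n_A$ elements, and suppose that $d$ elements have been deleted. Because $y\ln(y/y')\ge y-y'$, we have $\sum_An_A\lg(n_A/(an))\ge-2d$. Playing separately in each atom therefore gives a final score of at least
$$V-2d-\sum_A\mathrm{loss}(A). \tag{2}$$

### 4.3 Shaping the Interval Lengths

A length is *standard* if it equals $2^{-j/K}$ for an integer $j$, and its *residue* is then $j\bmod K$. A *standard pairing* starts from an interval of standard length and uses equal weights. It then rounds each new length down to a standard one, keeping the left endpoint. It lowers $V$ by $O(1/K)$ per element.

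**Lemma 4** *In a standard pairing, for each residue $r$, the fraction of groups whose losers get residue $r$ lies between $1/(20K)$ and $3/K$. The same holds for the winners.*

**Proof:** The numbers $t_i^2$ run from $1/K$ to 1 in steps of $\tau=(1-1/K)/K^2$. Before rounding, the relative length in group $i$ is $\sqrt{s_i}$ for losers and $\tau/(2\sqrt{s_i})$ for winners, in each case for some $s_i\in[t_{i-1}^2,t_i^2]$. In either case the residue is $r$ exactly when $s_i$ lies in a union of intervals with endpoints $c4^{j}$ and $c4^{j+1/K}$, $j\in\mathbb Z$, for some $c>0$.

One of these intervals lies in $[1/16,1]$ and has length at least $1/(12K)$. Only $O(\lg K)$ of them meet $[1/K,1]$, and these have total length at most $2/K$. A subinterval of $[1/K,1]$ of length $\ell$ contains $\ell/\tau\pm2$ of the points $s_i$. So between $K/20$ and $3K$ of the $K^2$ groups have residue $r$. ∎

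A *plan* describes an idealized run on one unit of divisible mass, which starts on an interval of standard length. The plan proceeds in stages. In each stage, parts of the mass with the same interval may be merged or divided, and parts may be paired, *retired* or *dropped*. Pairing a part spreads its mass equally over the $2K^2$ intervals of a standard pairing. Retired and dropped parts are not touched again.

**Lemma 5** *There is an absolute constant $b$ with the following property. Let $K\ge16/\varepsilon^2$, and let $\nu$ be a probability distribution on residues with $1/(6K)\le\nu(r)\le4/K$. Every interval $I$ of standard length has a plan that retires mass exactly $(1-\varepsilon)\nu(r)$ with each residue $r$. The plan has $O(\lg(1/\varepsilon))$ stages and at most $K^b$ parts, and its intervals have length at least $K^{-b}|I|$.*

**Proof:** Winners get very short intervals, so we must retire them and their descendants within a constant number of stages. We work in rounds on a *pool*, which at first holds all the mass. A round on a pool of mass $\mu$ has three steps.

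1. Pair the pool and hold the losers back. By Lemma 4 they have mass at least $\mu/(40K)\ge\mu\nu(r)/160$ with each residue $r$.

2. Do the following $B$ times. Pair all unretired mass descended from the winners. If this mass is $\mu'$, retire $\mu'\nu(r)/80$ of it with each residue $r$, which Lemma 4 permits. In the last repetition $\mu'=(79/80)^{B-1}\mu/2$, and at most $3\mu'/K\le18\mu'\nu(r)$ remains with residue $r$. Choose the absolute constant $B$ so that $18\mu'\le\mu/160$.

3. Retire what remains from step 2, together with enough of the held losers to make exactly $\mu\nu(r)/160$ with each residue $r$. Drop the other held losers if their intervals are shorter than $|I|/K$. The rest form the new pool.

Each round retires a multiple of $\nu$ and at least halves the pool. After $R=\lceil\lg(2/\varepsilon)\rceil$ rounds the pool has mass at most $\varepsilon/2$, and we drop it.

To bound the mass dropped in step 3, consider the sum over the pool of mass divided by length relative to $I$. It starts at 1. In the notation of Lemma 4 we have $t_{i-1}^2\ge i\tau$, so the average of $1/t_{i-1}$ is at most 4, even after rounding. The losers carry half the mass, so each round at most doubles the sum. Thus step 3 drops at most $2^{R+1}/K\le\varepsilon/2$ in all. At least $1-\varepsilon$ is retired, and dropping a proportional share makes this exact.

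All pool intervals share their left endpoint with $I$. After merging, the pool therefore has $O(K\lg K)$ parts in each round. Every other part is at most $B+1$ pairings away from one of them. This gives the bounds on the number of parts and on their lengths. ∎

### 4.4 Inserting Blocks into a Chain

Let $\theta>0$ be sufficiently small, let $K\ge\theta^{-26}$, and let $N>0$. We say that a real number $t>0$ *calls for* the residue $\lfloor K\lg t\rfloor-7 \bmod K$. Let $\nu(r)$ be the fraction of the range $[3\theta N,(1+\theta)N]$ that calls for $r$.

The numbers calling for $r$ form intervals $[y,2^{1/K}y)$ whose left endpoints increase by factors of 2. Summing their lengths gives $\nu(r)\le4/K$. The one with $(1+\theta)N/4<y\le(1+\theta)N/2$ gives $\nu(r)\ge1/(6K)$. So Lemma 5 applies to $\nu$.

Consider a block order $A$ in which some blocks are marked *usable*. Each usable block must have at most $N/K^2$ elements and carry a residue $r$ such that
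$$\lg H\in\big[\tfrac rK,\tfrac{r+6}K\big]+\mathbb Z. \tag{3}$$
Let $y_r$ be the total size of the usable blocks of residue $r$. The *deficit* of $A$ is
$$\Delta_A=\sum_r\max\big\{0,\ (1-\theta^2)N\nu(r)-y_r\big\}.$$

**Lemma 6** *If $|A|\le(1+\theta)N$ and $\Delta_A\le\theta^{15}N$, then some union $S$ of blocks of $A$ satisfies $|S|\le3\theta N$ and $\mathrm{loss}(A)\le\mathrm{loss}(S)+\theta^{25}N$.*

**Proof:** Call $r$ *rich* if $y_r\ge(1-\theta)N\nu(r)$, and *poor* otherwise. A poor residue contributes at least $\theta N/(12K)$ to the deficit, so at most $12K\theta^{14}$ residues are poor. For each rich $r$, put in *reserve* usable blocks of residue $r$ with total size between $\theta N\nu(r)/3$ and $\theta N\nu(r)/2$.

We remove usable blocks one at a time while the number $i$ of remaining elements exceeds $3\theta N$. Suppose that $i$ calls for $r$.

- If $r$ is rich, remove an unreserved block of residue $r$, and put $s=0$.
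- If $r$ is poor, remove a reserved block of residue $r-s$, for some $1\le s\le\lceil K\theta^{12}\rceil$.

We check that a block is always available. The numbers in our range that call for $r$ form $O(\lg(1/\theta))$ intervals. So the blocks removed while $i$ calls for $r$ have total size at most
$$(1-2\theta)N\nu(r)+O(\lg(1/\theta))N/K^2<(1-3\theta/2)N\nu(r).$$
Hence a rich residue never runs out, and the poor residues together consume at most $48\theta^{14}N$ elements. Any $\lceil K\theta^{12}\rceil$ consecutive residues include at least $K\theta^{12}/2$ rich ones. Their reserves hold at least $\theta^{13}N/36$ elements, which is more than enough.

Let $S$ consist of the blocks that remain. The adversary scores $D(S)$ on $S$ and commits it to a chain. It then inserts the removed blocks in reverse order.

A block that was removed at count $i$ meets a chain of length $i'\ge i-N/K^2$, so $\lg i'\ge\lg i-1/K$. Commit its $H$ antichains, in order, to disjoint runs of $2^{\lfloor\lg(i'/H)\rfloor}$ gaps of the chain. Locate each element by binary search, and commit to a chain again. Each element scores $\lfloor\lg(i'/H)\rfloor$. (If $i'<H$ this number is negative, and committing at once does better.)

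Let $j=\lfloor K\lg i\rfloor$. By (3), $\lg H=z+(j-7-s+f)/K$ for an integer $z$ and some $f\in[0,6]$. Therefore $\lg(i'/H)\ge-z$, while $\lg(i/H)<-z+(s+8)/K$. So each element scores at least $\lg(i/H)-(s+8)/K$.

The sum of $\lg i$ over the inserted elements is at least $\int_{|S|}^{|A|}\lg t\,dt$. It follows that the sum of $\lg(i/H)$ is at least $\Phi(A)-\Phi(S)$. The error terms add up to at most $8|A|/K+48\theta^{14}N\cdot2\theta^{12}\le\theta^{25}N$. ∎

### 4.5 The Induction

**Proof of Theorem 5:** Let $\theta_0$ be a sufficiently small absolute constant. Each requirement on it below is independent of $C$, $\alpha$ and $\beta$. Put $C=3\theta_0^{-25}$ and $\beta=1/(200C)$. For each $n$, let $K$ be the largest power of two with $K^{b+10}\le n^\beta$. Choose $0<\alpha<1/2$ so small that $K\ge n^{2\alpha}\lg n$ whenever $n\ge\theta_0^{-25/\alpha}$.

Let $\theta=n^{-\alpha/25}$. We show by induction on $n$ that the loss is at most $C\theta^{25}n$. If $\theta>\theta_0$, this follows from Lemma 1. So assume that $\theta\le\theta_0$, which gives $K\ge\theta^{-26}\lg n$.

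Put $\varepsilon=\theta^3$. Let $a$ be the largest power of $1/2$ that is at most $K^{-b-5}n^{-\beta}$, let $N=an$, and define $\nu$ as in Section 4.4. Note that $K^3/a\le n^{2\beta}/K$.

Every block order $S$ that arises below has $H\le3K$ in all its blocks, so it uses at most $9K^2$ intervals. It has fewer than $n$ elements, since pivots have been deleted. If $|S|\ge n^{1-2\beta}$, then $9K^2\le|S|^\beta$ and the induction hypothesis applies. Otherwise we use Lemma 1. In both cases
$$\mathrm{loss}(S)\le v|S|+3n^{1-2\beta},\qquad\text{where } v=C\theta^{25-50\beta}. \tag{4}$$

**The schedule.** Apply Lemma 2, and form one class for each distinct interval. A class whose interval has length $\ell$ now has at most $n\ell$ elements. Delete the classes with $\ell<n^{-\beta}/K$, which hold at most $n/K$ elements in all. For each other class, with $c$ elements and an interval $I$ of length $\ell$, we draw up the following idealized schedule for mass $c$.

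1. Let $J$ be the largest integer with $(K^2+1)Ja\le\ell$, and let $w$ be $Ja$ rounded down to a standard length. Let $p$ be the first multiple of $a$ in the closure of $I$. Divide the mass into $J$ equal parts, numbered $s=0,\dots,J-1$, and cut each into $K^2$ equal groups. Group $i$ of part $s$ gets the interval of length $w$ that starts at $p+(s+(i-1)J)a$. We call these intervals *cells*. They lie in $I$, they start at consecutive multiples of $a$, and $K^2w\ge(1-O(1/K))\ell$.

2. In all these cells, run translates of one plan from Lemma 5.

3. Divide each retired part into $K^3$ equal parts. Localize each of these to atoms of length $a$, giving its groups equal mass.

We run the schedules of all classes in parallel, in $T=O(\lg(1/\theta))$ stages. Since $w\ge K^{-4}n^{-\beta}$, all intervals before step 3 have length at least $Ka$. By (1), a block from step 3 satisfies (3) with the residue of its retired part.

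Let $\mu_{A,r}$ be the scheduled mass of the blocks of residue $r$ in atom $A$. Consider a retired part of the plan for $I$, with mass $\pi$ and length $w'$. Each of its translates has mass $\pi c/(JK^2)$. At most $w'/a$ translates contain $A$, and by (1) each gives $A$ at most a fraction $(1+4/K)a/w'$ of its mass. Together they give $A$ at most $(1+O(1/K))\pi ca/\ell$.

Only classes with $I\supseteq A$ contribute, and for these $\sum c/\ell\le n$ by Lemma 2. Hence
$$\mu_{A,r}\le(1+O(1/K))(1-\varepsilon)N\nu(r).$$
On the other hand, $\sum_{A,r}\mu_{A,r}\ge(1-\varepsilon)n-n/K$. These two facts give
$$\sum_{A,r}\max\big\{0,\ (1-\varepsilon)N\nu(r)-\mu_{A,r}\big\}=O(n/K). \tag{5}$$
Also, each single block has scheduled mass at most $N/K^3$.

**Following the schedule.** The adversary represents each part by a class. After $t$ stages, a part of mass $\mu$ has *quota* $(1-\varepsilon)^t\mu$. Elements beyond a quota are *set aside* with their current intervals, as are the elements of dropped parts. The one exception is that the groups formed in the last stage are not trimmed. The *shortfall* is the total amount by which the classes fall below their quotas.

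In each stage the adversary first performs the comparisons of all scheduled cuts and pairings. If their total imbalance is at least $\theta^{17}n$, it abandons the schedule. Otherwise it assigns the scheduled intervals and continues. If it completes the last stage, it also localizes the elements that were set aside, using one class for each interval.

Merging, dividing and trimming add at most 1 to the shortfall for each resulting class. Now consider a cut or pairing of a class with quota $q$ and $c'\le q$ elements. Put $\kappa=1$ for a cut and $\kappa=2$ for a pairing, so that $c'-G\le\kappa U\le c'$. Each of the $\kappa$ classes formed from group $i$ misses its new quota by at most
$$\frac{q-\kappa U}{\kappa G}+\max\Big\{0,\ \frac{(1-\varepsilon)U}G-U_i\Big\}+1 .$$
Summing over these classes shows that the move adds at most $2\varphi U+O(G)$ to the shortfall.

There are at most $n^{3\beta}$ cells, and each leads to $O(K^{b+3})$ classes per stage before localization. Every cut has $O(n^{2\beta})$ groups. So, even with the extra localization in Case 1 below, the total number of classes, groups and pivots is less than $\sqrt n$. In particular, $O(n/K)$ elements are deleted.

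We collect three small costs under the name *overhead*: the deletions, including the term $2d$ in (2); the loss of $O(1/K)$ per element in each stage; and the terms $3n^{1-2\beta}$ of (4), summed over at most $K^3/a$ atoms. The overhead is $O(Tn\lg n/K)$, which is at most $\theta^{25}n$.

**Case 1: the schedule is abandoned.** The adversary assigns the intervals of the current stage using the weights of Lemma 3. Apart from overhead, this raises $V$ by at least $\varepsilon^2\theta^{17}n/2=\theta^{23}n/2$.

All intervals still have length at least $a/(8K)$, so the adversary can localize every element to atoms of length $a/K^3$. By (2) and (4), the final score falls short of $\Phi(P)$ by at most
$$\big(v-\theta^{23}/2+\theta^{25}\big)n .$$
Since $50\beta\le1$,
$$v-C\theta^{25}\le C\theta^{25}\cdot\theta^{-50\beta}\cdot50\beta\ln(1/\theta)\le50\beta C\theta^{23}=\theta^{23}/4 .$$
So the score is at least $\Phi(P)-C\theta^{25}n$.

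**Case 2: the schedule is completed.** The final shortfall is at most $2T\theta^{17}n+O(\sqrt n)$. Mark a block from step 3 usable if it has at most $N/K^2$ elements. At most $nK^2/N$ blocks are too large, and their scheduled mass totals at most $n/K$. Since $(1-\varepsilon)^{T+1}\ge1-\theta^2$, these bounds and (5) give
$$\sum_A\Delta_A\le2T\theta^{17}n+O(n/K)\le\theta^{16}n .$$

Call an atom *bad* if it violates a hypothesis of Lemma 6. At most a fraction $\theta$ of the atoms have $\Delta_A>\theta^{15}N$. Every atom has $n_A\ge(1-\theta^2)N-\Delta_A$, and $\sum_An_A\le n$. Therefore
$$\sum_A\max\{0,\ n_A-(1-\theta^2)N\}\le2\theta^2n .$$
So at most a fraction $2\theta$ of the atoms have $n_A>(1+\theta)N$. The bad atoms together hold at most $3\theta n+2\theta^2n\le4\theta n$ elements.

Apply (4) to each bad atom. In every other atom, apply Lemma 6 and then apply (4) to the set $S$ that it provides. These sets hold at most $3\theta n$ elements in all. By (2), the final score falls short of $\Phi(P)$ by at most
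$$7\theta vn+2\theta^{25}n\le\big(7C\theta^{1/2}+2\big)\theta^{25}n\le C\theta^{25}n .$$
This completes the induction. ∎

Finally, consider randomized learners, where the target and the query sequence are fixed before the learner flips its coins.

**Corollary 1** *The optimal expected mistake bound for randomized learning of a total order on $n$ elements is $\frac12\lg n!-O(n^{1-\alpha})$.*

**Proof:** Run the strategy of Theorem 4, deciding each asked comparison by a fair coin. This gives a distribution on targets and query sequences that does not depend on the learner. Every learner errs on each asked comparison with probability $1/2$, which proves the lower bound. For the upper bound, every finite class $\mathcal C$ has a randomized learner that makes at most $\frac12\lg|\mathcal C|$ expected mistakes [5]. ∎

## 5 Conclusions and Open Problems

Table 1 collects the bounds. In each row an adversary selects the query sequence, and the learner's running time is unrestricted.

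| Concept class | Lower bound | Upper bound | Notes |
|---|---|---|---|
| $k$ row types | $(n-k)h(k)+k(m-\lfloor\lg k\rfloor-1)$ | $(\sqrt{n\,h(k)}+\sqrt{km})^2$ | deterministic; $n\ge k\ge2$, $m>\lg k$ |
| $k$ row types | $n\,h(k)+\Omega(\sqrt{nm})$ | $n\,h(k)+O(\sqrt{nm})$ | deterministic; fixed $k\ge5$ not a power of two, $m$ large, $m\le n\le m^2/5$ |
| Total order | $\lg n!-O(n^{1-\alpha})$ | $\lg n!$ [3, 12] | deterministic |
| Total order | $\frac12\lg n!-O(n^{1-\alpha})$ | $\frac12\lg n!$ [5] | randomized, expected mistakes |

*Table 1: Mistake bounds against an adversary.*

The exponent $\alpha$ that our proof gives is tiny, so Theorem 4 is purely asymptotic. The true order of $\lg n!-\mathrm{opt}(n)$ remains open; we do not even know whether it is unbounded. For matrices, it remains to find the second-order term when $n$ is much larger than $m^2$.

## References

[1] N. Alon, S. Moran, and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.

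[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[3] J. M. Barzdin and R. V. Freivald. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13, 1972.

[4] J. Cardinal, S. Fiorini, G. Joret, R. M. Jungers, and J. I. Munro. Sorting under partial information (without the ellipsoid algorithm). *Combinatorica*, 33, 2013.

[5] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44, 1997.

[6] R. Feng, J. Geneson, A. Lee, and E. Slettnes. Sharp bounds on the price of bandit feedback for several models of mistake-bounded online learning. arXiv:2209.01366, 2022.

[7] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *Conference on Learning Theory*, 2023.

[8] L. R. Ford and S. M. Johnson. A tournament problem. *American Mathematical Monthly*, 66, 1959.

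[9] S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. In *30th Symposium on Foundations of Computer Science*, 1989. Full version in *SIAM Journal on Computing*, 22(5):1006–1034, 1993.

[10] S. A. Goldman and M. K. Warmuth. Learning binary relations using weighted majority voting. *Machine Learning*, 20, 1995.

[11] J. Kahn and J. H. Kim. Entropy and sorting. *Journal of Computer and System Sciences*, 51, 1995.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[13] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[14] Y. Liu, K. Moridomi, K. Hatano, and E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632, 2020.

[15] I. S. Sergeev. On the upper bound of the complexity of sorting. *Computational Mathematics and Mathematical Physics*, 61(2):329–346, 2021.
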